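# Sharp Limits to the Asymptotic Exchangeability of Randomly Reinforced Pólya Processes with Independent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** A randomly reinforced Pólya process with i.i.d. weights generates an asymptotically exchangeable sequence of colors $(X_n)_{n\ge1}$. We determine how long the block $(X_{n+1},\dots,X_{n+m_n})$ can be if its total variation distance from the exchangeable laws is to vanish. For any base measure that is not a point mass, the distance vanishes for every weight distribution if and only if $m_n=O(n^{2/3})$. The positive half needs no moment condition, and the counterexamples have finite mean. For a diffuse base measure and any fixed non-constant integrable weight, we compute a threshold $h_n$ such that the distance tends to zero if $m_n/h_n\to0$ and to one if $m_n/h_n\to\infty$. The threshold has order $n/(\log n)^{1/4}$ under finite variance, and order $n^{2\alpha/(\alpha+2)}$ for tails of order $x^{-\alpha}$ with $1<\alpha<2$. Below the threshold, the block is conditionally close to a sample from a Dirichlet process.

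**Keywords:** asymptotic exchangeability; randomly reinforced urns; Pólya sequences; predictive distributions; total variation distance; lower bounds

**MSC:** 60G09; 60G57; 60G25; 60J80

## 1. Introduction

Let $(X_n)_{n\ge1}$ be random observations in a Polish space $\mathbb X$, whose law is specified through a prediction rule. Such a rule seldom produces an exchangeable sequence. If the predictive distributions converge weakly almost surely (a.s.), however, then $(X_{n+1},X_{n+2},\dots)$ converges in distribution to an exchangeable sequence ([1], Lemma 8.2). This property, called asymptotic exchangeability, is a common reason for regarding a prediction rule as approximately Bayesian. It concerns only a fixed number of future observations, whereas the future sample of interest often grows with $n$.

In this work, we find how fast that sample may grow for the randomly reinforced Pólya process (RRPP) with independent weights of Fortini, Petrone and Sariev [2]. Let $\theta>0$, let $\nu$ be a probability measure on $\mathbb X$, and let $\mathbf W=(W_k)_{k\ge1}$ be i.i.d. non-negative weights with law $\eta$. The model is

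$$
\mu_n=\theta\nu+\sum_{i=1}^nW_i\delta_{X_i},\qquad \mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n,\mathbf W)=\mu_n'(\cdot):=\frac{\mu_n(\cdot)}{\mu_n(\mathbb X)}. \tag{1}
$$

A constant weight $w>0$ gives the Pólya sequence with parameter $\theta\nu/w$, which is exchangeable with a Dirichlet process prior [3]. We measure the departure from exchangeability by

$$
\Delta(n,m)=\inf_Q\,d_{TV}\big(\mathcal L(X_{n+1},\dots,X_{n+m}),Q\big), \tag{2}
$$

where $Q$ ranges over all permutation-invariant probability measures on $\mathbb X^m$.

Earlier work shows that (1) is conditionally identically distributed, hence asymptotically exchangeable [4], and that it is generally not exchangeable [5]. Central limit theorems for its predictive and empirical distributions are given in [2,4–7]. Theorem 4 in [2] states that, whatever $\eta$ is, $\mu_n'$ converges a.s. in total variation; see [8] for color-dependent weights. This implies $\Delta(n,m)\to0$ for every fixed $m$, but gives no growth rate for $m$. Exact exchangeability is characterized in [9] for non-random reinforcement.

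Recently, Dreassi, Leisen, Pratelli and Rigo [10] argued that asymptotic exchangeability is often over-interpreted. They suggested two stronger requirements: total variation convergence of the predictive distributions, and total variation convergence of the law of the whole shifted sequence. The quantity (2) covers the range between fixed and infinite blocks, in the spirit of the finite de Finetti theorems of [11]. We know of no earlier result on the admissible growth of $m$ in the model (1).

Our first result treats a fixed weight law with finite mean, which we normalize to one. Define $h_n$ as the solution $m$ of

$$
\Big(\frac mn\Big)^4\int_0^{n/\sqrt m}\big(\mathbb E[(W_1\wedge b)^2]\big)^2\,\frac{db}b=1. \tag{3}
$$

Theorem 1 shows that $\Delta(n,m_n)\to0$ if $m_n/h_n\to0$. If $\nu$ is diffuse and the weights are not constant, it also shows that $\Delta(n,m_n)\to1$ when $m_n/h_n\to\infty$. In that case, even bounded weights make exchangeability fail completely on some blocks of length $o(n)$, since $h_n\asymp n/(\log n)^{1/4}$.

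Our second result has the generality of Theorem 4 in [2]. By Theorem 2, if $\nu$ is not a point mass, then

$$
\Delta(n,m_n)\to0\ \text{ for every }\eta\qquad\Longleftrightarrow\qquad m_n=O(n^{2/3}). \tag{4}
$$

Two effects explain these rates informally. A single weight $w$ moves a color count in the block by about $mw/n$, which exceeds the sampling noise when $w>n/\sqrt m$. The largest of $m$ integrable weights can be almost of order $m$, and this leads to $n^{2/3}$. When no weight is that large, a Pólya sequence reproduces the leading effect of the reinforcement. Under finite variance, each color then contributes only about $(m/n)^4$ to the squared Hellinger distance, and the number of colors has order $\log n$.

The proofs use the continuous-time embedding of Athreya and Karlin [12], in the form with immigration used in [13], and the second-moment method for mixtures of likelihood ratios [14]. Section 2 introduces the embedding and describes the masses of the colors. Section 3 proves the matching bounds for integrable weights. Section 4 removes the moment condition, proves (4), and extends its positive half to exchangeable weights.

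## 2. Definitions and a Continuous-Time Representation

We write $W$ for a generic weight and exclude the trivial case $\eta=\delta_0$. Put

$$
S_n=\sum_{i=1}^nW_i,\qquad M_n=\theta+S_n,\qquad\gamma_n=W_n/M_n,\qquad\mathcal F_n=\sigma(X_1,W_1,\dots,X_n,W_n).
$$

The positive constants $c,C$ may change from line to line and do not depend on $n$. All limit statements hold, with the same proofs, along subsequences.

We use the Hellinger distance $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the relative entropy $\mathrm{KL}$, and the $\chi^2$ divergence. Recall that $d_{TV}\le d_H$, that $d_H^2\le\min(2d_{TV},\mathrm{KL})$, that $\mathrm{KL}\le\chi^2$, and that $d_H^2$ is subadditive over product measures.

### 2.1. Randomly Reinforced Pólya Processes

The distance $\Delta(n,m)$ is non-decreasing in $m$. It is unchanged if $\theta$ and all the weights are divided by the same constant. Given $\mathcal F_n$, the process after time $n$ is an RRPP started from $\mu_n$.

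Let $A$ be a fixed set, or a color observed by time $n$. For $k\ge n$ put $p_k=\mu_k'(A)$, and for $k>n$ put $e_k=\mathbb 1_A(X_k)-p_{k-1}$. Given $\mathbf W$, the $e_k$ are martingale differences, and

$$
p_k=p_{k-1}+\gamma_ke_k,\qquad \mathbb E[p_k(1-p_k)\mid\mathcal F_n,\mathbf W]=p_n(1-p_n)\prod_{i=n+1}^k(1-\gamma_i^2). \tag{5}
$$

Every $\nu$ is the image of Lebesgue measure on $[0,1]$ under a measurable map. This map carries RRPPs to RRPPs, Pólya sequences to Pólya sequences, and i.i.d. sequences to i.i.d. sequences, and it contracts total variation. Hence, *in proving upper bounds we may assume that $\nu$ is diffuse*.

### 2.2. Continuous-Time Representation

Assume that $\mathbb E[W]=1$. A *family* with initial mass $z$ is a process $Z$ that is drawn at a rate equal to its current mass and gains an independent weight at each draw. Its $k$th draw takes place at time

$$
T_k=\sum_{i=0}^{k-1}\frac{E_i}{z+S_i},
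$$

where the $E_i$ are i.i.d. standard exponential variables, independent of the weights. The expected number of draws by time $\tau$ is $z(e^\tau-1)$.

Run the urn so that its total mass is a family with $z=\theta$. By the splitting property of exponential clocks, the masses of disjoint sets evolve as independent families. If $\nu$ is diffuse, then new colors arrive according to a Poisson process of rate $\theta$. They found independent families whose initial masses have law $\eta$.

We do not assume $\mathbb E[W\log^+W]<\infty$, so we need a centering of Seneta–Heyde type [15]. Define

$$
g(k)=\sum_{i=1}^{k-1}\mathbb E\Big[\frac1{\max(S_i,i/2)}\Big].
$$

By bounded convergence, $g(k+1)-g(k)\sim1/k$.

**Lemma 1.** *For a family with a positive, possibly random, initial mass, the sequence $T_k-g(k)$ is tight. Moreover, for all $K,\epsilon>0$ there exists $\Lambda$ such that, for large $k$,*

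$$
\mathbb P\big(k/\Lambda\le Z(s)\le\Lambda k\ \text{ whenever }|s-g(k)|\le K\big)\ge1-\epsilon. \tag{6}
$$

**Proof.** Let $f_k=\sum_{i=1}^{k-1}1/\max(S_i,i/2)$. Since $S_i/i\to1$ a.s., both series

$$
\sum_i\frac{E_i-1}{z+S_i}\qquad\text{and}\qquad\sum_i\Big(\frac1{z+S_i}-\frac1{\max(S_i,i/2)}\Big)
$$

converge a.s. Thus, $T_k-f_k$ converges a.s. Replacing $W_l$ by zero changes $f_k$ by at most

$$
\sum_{i\ge l}\Big(\frac2i-\frac2{i+2W_l}\Big)\le\frac2l+2\log\Big(1+\frac{2W_l}l\Big).
$$

The Efron–Stein inequality gives

$$
\operatorname{Var}(f_k)\le C+C\,\mathbb E\int_0^\infty\log^2(1+2W/x)\,dx,
$$

and the integral is a constant multiple of $W$. As $\mathbb E[f_k]=g(k)$, tightness follows.

Next, $g(\lfloor\lambda k\rfloor)-g(k)\to\log\lambda$ for every $\lambda>0$. If $\lambda$ is large, then for large $k$ the inequalities $T_{\lfloor k/\lambda\rfloor}<g(k)-K$ and $T_{\lfloor\lambda k\rfloor}>g(k)+K$ hold with probability at least $1-\epsilon/2$. The law of large numbers now yields (6). $\square$

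From here on, $z_j$ denote the masses of the atoms of $\mu_n$.

**Lemma 2.** *If $0<\nu(A)<1$, then $1/(\mu_n'(A)\mu_n'(A^c))$ is tight. If $\nu$ is diffuse, then for every $\epsilon>0$ there are constants $C_0\ge1$, $c_0>0$ and events $G_n$ with $\mathbb P(G_n)\ge1-\epsilon$ such that the following hold for large $n$.*

*(i) $\mathbb E\big[\mathbb 1_{G_n}\sum_jz_j\mathbb 1_{\{z_j\le x\}}\big]\le C_0x$ for every $x\ge1$.*

*(ii) There are independent events $H_{n,i}$, $1\le i\le\frac12\log_2n$, each of probability at least $c_0$. On $G_n$, each $H_{n,i}$ that occurs provides a pair of colors with masses in $[2^{-i}n/C_0,\ 2^{-i}nC_0]$, and these pairs are disjoint.*

**Proof.** Let $T_n$ be the time of the $n$th draw from the urn, and take $G_n=\{|T_n-g(n)|\le K\}$ with $K$ large. The first assertion follows by applying (6) to the masses of $A$ and $A^c$.

For (i), let $Y(s)$ be the total mass at time $s$ of the colors whose mass is at most $x$. For one color, $\mathbb E\int_0^\infty Z(u)\mathbb 1_{\{Z(u)\le x\}}du$ is the expected number of draws made while its mass is at most $x$. This is at most $\sum_{k\ge1}\mathbb P(S_k\le x)\le Cx$, by the elementary renewal theorem. Integrating over the arrival times gives $\mathbb E[Y(s)]\le Cx$ for every $s$. Upward jumps of $Y$ occur at rate at most $\theta+Y$, and each is bounded by a fresh weight. Therefore,

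$$
\mathbb E\Big[\sup_{|s-g(n)|\le K}Y(s)\Big]\le Cx+2K(\theta+Cx),
$$

which proves (i).

For (ii), put $k_i=\lfloor2^{-i}n\rfloor$ and $J_i=[g(n)-g(k_{i-1}),\,g(n)-g(k_i))$. These intervals are disjoint, and their lengths tend to $\log2$ uniformly in $i$. On $G_n$, a color born during $J_i$ has at time $T_n$ an age within $K+1$ of $g(k_i)$. Let $H_{n,i}$ be the event that at least two colors born during $J_i$ have mass in $[k_i/\Lambda,\Lambda k_i]$ at all such ages. These events are independent. For large $\Lambda$, their probabilities are bounded below, by (6) applied to a family whose initial mass has the law of $W$ given $W>0$. $\square$

## 3. RRPP with Integrable Weights

### 3.1. Preliminaries

Throughout this section, $\mathbb E[W]=1$. Define

$$
w(b)=\mathbb E[W\wedge b],\qquad v(b)=\mathbb E[(W\wedge b)^2].
$$

The function $v$ is non-decreasing and $v(b)/b^2$ is non-increasing. Moreover, $v(b)\le\min(b,b^2)$ and $\mathbb P(W>b)\le v(b)/b^2$. For real $m>0$, set

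$$
t=\frac mn,\qquad B=\frac n{\sqrt m},\qquad a=a(n,m)=t^2v(B)=\frac{m\,v(B)}{B^2},\qquad I=I(n,m)=t^4\int_0^Bv(b)^2\,\frac{db}b.
$$

The two monotonicity properties of $v$ give, for $\lambda\ge1$,

$$
a^2\le4I,\qquad a(n,\lambda m)\ge\lambda\,a(n,m),\qquad\lambda^2I(n,m)\le I(n,\lambda m)\le\lambda^4I(n,m). \tag{7}
$$

In particular, Equation (3), which reads $I(n,h_n)=1$, has a unique solution.

By dominated convergence, $v(b)=o(b)$ as $b\to\infty$. Hence, $I=o(t^4B^2)=o(m^3/n^2)$ when $B\to\infty$. For $m\le n$, we also have $I\ge\frac12v(1)^2t^4\log n$. Consequently,

$$
h_n/n^{2/3}\to\infty\qquad\text{and}\qquad h_n=O\big(n/(\log n)^{1/4}\big). \tag{8}
$$

Note also that $a\to0$ implies $t\to0$, because $a(n,\delta n)$ is bounded away from zero for each $\delta>0$.

Both halves of the argument truncate the weights at a level that depends on the mass of the color. Put $\tau=2t$ and

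$$
b(z)=\min\big(z,\sqrt{z/\tau}\big).
$$

We claim that, if $\nu$ is diffuse and $a\to0$, then

$$
\sum_j\tau z_j\,\eta\big((b(z_j),\infty)\big)\xrightarrow{\ P\ }0. \tag{9}
$$

Indeed, on $\{M_n\le2n\}$ we have $z_j\le\tau B^2$, so $W>b(z_j)$ forces $z_j\le1+W+\tau(W\wedge B)^2$. By Lemma 2(i) and Fubini's theorem, the expectation of the sum in (9) over $G_n\cap\{M_n\le2n\}$ is at most $C_0\tau(2+\tau v(B))=4C_0(t+a)$. Since $\epsilon$ is arbitrary, (9) follows.

### 3.2. Approximation by Pólya Sequences

We first compare random and constant weights for a single color.

**Lemma 3.** *Let $0<\tau\le1/72$, $z\ge1$, $b=b(z)$, and $w(b)\le w\le1$. Let $P$ be the law of the draw times in $[0,\tau]$ of a family with initial mass $z$ and weights $W_i\wedge b$. Let $P^w$ be the corresponding law for the constant weight $w$. Then, with an absolute constant $C$,*

$$
d_H^2(P,P^w)\le C\Big\{\tau^4v(b)^2+\tau^4b^2\big(w-w(b)\big)^2+\frac\tau z\Big\}. \tag{10}
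$$

**Proof.** Write $v=v(b)$, $w_0=w(b)$, and $y_k=z+w_0k$. For a sequence $d$, let $P_d$ be the law on $[0,\tau]$ of the birth process $N$ that starts from zero and has rate $y_k+d_k$ in state $k$. Then $P_0=P^{w_0}$ and $P=\mathbb E[P_R]$, where $R_k=\sum_{i\le k}(W_i\wedge b-w_0)$. Define

$$
\sigma=\min\{k:|R_k|>3b\}\wedge\lceil z\rceil,\qquad D_k=R_{k\wedge\sigma},\qquad\bar P=\mathbb E[P_D].
$$

Then $|D_k|\le4b\le4z$ and $y_k+D_k\ge z$. For $k<z$, we also have $y_k+D_k\le6z$.

We construct each birth process by letting its holding time in state $k$ be $E_k$ divided by the rate. If the rates in the states $k<z$ are at most $36z$, then

$$
N(\tau)\wedge\lceil z\rceil\le\Pi:=\max\{k:E_0+\dots+E_{k-1}\le36z\tau\}. \tag{11}
$$

The variable $\Pi$ is Poisson with mean $36z\tau$ and is independent of the weights. Moreover,

$$
\rho:=\frac{v^2\,\mathbb E[\Pi^2]}{b^4}\le C\Big(\tau^4v^2+\frac\tau z\Big). \tag{12}
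$$

To see this, use $b^2=z/\tau$ if $z\tau\ge1$, and $v\le b=z$ otherwise.

*Step 1: Stopping.* The processes driven by $R$ and $D$ agree on $[0,\tau]$ unless $\Pi\ge\sigma$. Chebyshev's inequality gives $\mathbb P(\Pi\ge z)\le C\tau/z$.

When $|R_k|$ first exceeds $b$, it is at most $2b$. To exceed $3b$, the walk must then move by more than $b$ again. As in [16], the Markov property and Kolmogorov's inequality give $\mathbb P(\max_{k\le l}|R_k|>3b)\le(lv/b^2)^2$. Thus,

$$
d_{TV}(P,\bar P)\le\rho+C\tau/z.
$$

*Step 2: The second moment.* For bounded $d$ with $y_k+d_k>0$, the likelihood ratio is

$$
L_d=\frac{dP_d}{dP_0}=\prod_{k<N(\tau)}\Big(1+\frac{d_k}{y_k}\Big)\exp\Big(-\int_0^\tau d_{N(s)}\,ds\Big).
$$

Let $D'$ be an independent copy of $D$, and put $d_k^*=D_k+D_k'+D_kD_k'/y_k$. Then $L_DL_{D'}=L_{d^*}e^U$, where

$$
U=\int_0^\tau\frac{\Phi(s)}{y_{N(s)}}\,ds,\qquad\Phi(s)=D_{N(s)}D'_{N(s)}.
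$$

Hence, $1+\chi^2(\bar P,P_0)=\mathbb E^*[e^U]$. Here, $\mathbb E^*$ refers to first sampling $D,D'$ and then running $N$ with rates

$$
y_k+d_k^*=(y_k+D_k)(y_k+D_k')/y_k.
$$

These rates are at most $36z$ for $k<z$, so (11) applies. Since $|U|\le16b^2\tau/z\le16$, we have

$$
\chi^2(\bar P,P_0)\le\mathbb E^*[U]+C\,\mathbb E^*[U^2].
$$

Given $(E_k)$, the variable $N(s)\wedge\lceil z\rceil$ is a stopping time for the joint filtration of $D$ and $D'$, and it is bounded by $\Pi$. The product $D_kD_k'$ is a martingale that is constant from time $\lceil z\rceil$ on. Optional stopping yields

$$
\mathbb E^*[\Phi(s)]=0,\qquad\mathbb E^*[\Phi(s)^2]\le v^2\,\mathbb E[\Pi^2]=b^4\rho. \tag{13}
$$

In particular, $\mathbb E^*[U^2]\le(\tau/z)^2b^4\rho\le\rho$.

To bound $\mathbb E^*[U]$, let $f$ solve $f'=z+w_0f$ with $f(0)=0$. The process

$$
N(s)-f(s)-\int_0^s\big\{w_0(N(u)-f(u))+d^*_{N(u)}\big\}\,du
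$$

is a martingale with second moment $\mathbb E^*[N(s)]$. Since $|d_k^*|\le24b\le24z$, this moment is at most $Cz\tau$. As $b\tau\le\sqrt{z\tau}$, Gronwall's inequality gives $\mathbb E^*[(N(s)-f(s))^2]\le Cz\tau$.

By (13), subtracting the constant $1/(z+w_0f(s))$ from $1/y_{N(s)}$ does not change $\mathbb E^*[U]$. The resulting difference is at most $|N(s)-f(s)|/z^2$ in absolute value. By the Cauchy–Schwarz inequality,

$$
|\mathbb E^*[U]|\le C\tau b^2\sqrt\rho\,\frac{\sqrt{z\tau}}{z^2}\le C\sqrt{\rho\,\tau/z}.
$$

Therefore, $\chi^2(\bar P,P_0)\le C(\rho+\tau/z)$.

*Step 3: Changing the constant weight.* The relative entropy of two birth processes is the expected time integral of $x\log(x/y)-x+y$, where $x$ and $y$ are their rates. This integrand is at most $(x-y)^2/y$. Under $P_0$, we have $\mathbb E[N(\tau)^2]\le C(z^2\tau^2+z\tau)$. Hence,

$$
\mathrm{KL}(P_0,P^w)\le C(w-w_0)^2(z\tau^3+\tau^2).
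$$

This is at most $C\tau^4b^2(w-w_0)^2$ if $z\tau\ge1$, and at most $C\tau/z$ otherwise. The triangle inequality for $d_H$ and (12) complete the proof. $\square$

Denote by $\mathrm{Pol}_m(\mu)$ the law of the first $m$ terms of a Pólya sequence with parameter $\mu$.

**Proposition 1.** *Let $\mathbb E[W]=1$ and let $\nu$ be arbitrary. If $m=m_n\to\infty$ and $I(n,m)\to0$, then*

$$
d_{TV}\Big(\mathcal L(X_{n+1},\dots,X_{n+m}\mid\mathcal F_n),\ \mathrm{Pol}_m\big(\mu_n/w(B)\big)\Big)\xrightarrow{\ P\ }0.
$$

*In particular, $\Delta(n,m)\to0$.*

**Proof.** We may assume that $\nu$ is diffuse and work on the event $3n/4\le M_n\le2n$. By (7), $a\to0$, and so $\tau=2t\to0$.

Given $\mathcal F_n$, run two urns from $\mu_n$ during $[0,\tau]$, one with weights of law $\eta$ and the other with constant weight $w(B)$. In either urn, the number of draws dominates a Poisson variable with mean $3m/2$. It therefore suffices to compare the laws of the two records of draws on $[0,\tau]$.

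By Lemma 2(i), the diffuse part and the atoms of mass below one have total mass $O_P(1)$. With probability tending to one, they are not drawn. For each remaining color of the first urn, truncate its weights at $b_j=b(z_j)\le B$. Color $j$ is drawn at most $2\tau z_j$ times on average, so (9) shows that the truncation alters the record with probability tending to zero.

The colors evolve independently. It remains to show that the sum over $z_j\ge1$ of the bounds (10), with $w=w(B)$, tends to zero in probability.

By Lemma 2(i), the expected number on $G_n$ of masses in $[x,4x]$ is at most $4C_0$, for every $x\ge1$. The terms $\tau/z_j$ thus have expected sum at most $C\tau$ on $G_n$. They also dominate the other two terms in (10) when $z_j<1/\tau$.

For the colors with $z_j\ge1/\tau$, we have $z_j=\tau b_j^2$. Put $B_i=2^{-i}B$ and $v_i=v(B_i)$, and group these colors according to $b_j\in(B_{i+1},B_i]$, $i\ge0$. Each group has bounded expected size on $G_n$. In group $i$, we have $v(b_j)\le v_i$ and

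$$
b_j\big(w(B)-w(b_j)\big)\le B_i\int_{B_{i+1}}^B\mathbb P(W>x)\,dx\le B_i\sum_{l=1}^{i+1}\frac{v_l}{B_l}=\sum_{l=1}^{i+1}2^{l-i}v_l.
$$

By Young's convolution inequality, the squares of the right-hand sides sum to at most $16\sum_iv_i^2$. Since $v\ge v_i/4$ on $[B_{i+1},B_i]$, we have $\tau^4\sum_iv_i^2\le CI$.

The expected sum on $G_n$ of all the bounds is therefore at most $C(I+t)$, which tends to zero. This proves the first assertion. The second follows because mixtures of exchangeable laws are exchangeable. $\square$

### 3.3. Lower Bounds

We construct events that are likely under the RRPP and unlikely under every exchangeable law. For binary variables $\xi_1,\dots,\xi_{2r}$, let $s_k=1$ for $k\le r$ and $s_k=-1$ for $k>r$. Define

$$
\Xi=\sum_{k=1}^{2r}s_k\xi_k,\qquad L=\sum_{k=1}^{2r}\xi_k,\qquad Y=\frac1r\Big(\Xi^2-\frac{L(2r-L)}{2r-1}\Big). \tag{14}
$$

If the $\xi_k$ are exchangeable, then $\sum_{k\le r}\xi_k$ is hypergeometric given $L$. Hence, $\mathbb E[\Xi^2\mid L]=L(2r-L)/(2r-1)$, and $\mathbb E[\Xi^4]\le Cr^2$ by Hoeffding's inequality for sampling without replacement [17]. Thus,

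$$
\mathbb E[\Xi^2]\le r,\qquad\mathbb E[Y]=0,\qquad\mathbb E[Y^2]\le C\qquad\text{under exchangeability.} \tag{15}
$$

Suppose instead that the $\xi_k$ indicate whether $2r$ consecutive draws of an RRPP fall in a given set, and index these draws from one. With $\ell_k=\min(k,2r-k)$, Equation (5) and Burkholder's inequality give

$$
\Xi=\sum_{k=1}^{2r}\alpha_ke_k,\qquad\alpha_k=s_k-\gamma_k\ell_k,\qquad\mathbb E[\Xi^4\mid\text{past},\mathbf W]\le C\Big(\sum_k\alpha_k^2\Big)^2. \tag{16}
$$

The first lower bound detects large weights and needs only two colors.

**Proposition 2.** *Let $\mathbb E[W]=1$ and let $\nu$ not be a point mass. If $m=m_n=o(n)$ and $a(n,m)\to\infty$, then $\Delta(n,m)\to1$.*

**Proof.** Note that $m\ge a\to\infty$. Fix a set $A$ with $0<\nu(A)<1$, an integer $J$, and constants $K>0$ and $\kappa\in(0,1/4)$. Put $r=\lfloor m/(2J)\rfloor$. Compute the statistics $\Xi_1,\dots,\Xi_J$ from the indicators of $A$ in $J$ consecutive sub-blocks of length $2r$. By (15), the event

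$$
\mathcal R=\{\max_i\Xi_i^2>Kr\}
$$

has probability at most $J/K$ under every exchangeable law.

Now consider the RRPP. With probability tending to one, $M_{n+m}\le2n$ and $\sum_{k=n+1}^{n+m}\gamma_k\le\kappa$. Each sub-block contains at least $r$ indices with $\ell_k\ge r/2$. Since $\alpha_k^2\ge\gamma_k^2\ell_k^2/2-1$, on $\{M_{n+m}\le2n\}$ we have

$$
\frac1r\sum_k\alpha_k^2\ \ge\ \frac r{32m}\sum_{k:\,\ell_k\ge r/2}\Big(\frac{W_k^2}{B^2}\wedge1\Big)-2.
$$

The sum on the right has mean at least $ra/m\to\infty$, and its variance does not exceed its mean. With probability tending to one, therefore, $\sum_k\alpha_k^2\ge4Kr/\kappa$ in every sub-block.

Condition on weights with these properties and on $\mathcal F_n$, and suppose that $\mu_n'(A)\in[2\kappa,1-2\kappa]$. By (5), $\mu_k'(A)\in[\kappa,1-\kappa]$ throughout the block. Given the preceding sub-blocks, $\Xi_i^2$ thus has mean at least $(\kappa/2)\sum_k\alpha_k^2$. By (16) and the Paley–Zygmund inequality, it exceeds $Kr$ with conditional probability at least $c\kappa^2$, where $c$ is absolute. It follows that

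$$
\liminf_n\Delta(n,m)\ge1-\limsup_n\mathbb P\big(\mu_n'(A)\notin[2\kappa,1-2\kappa]\big)-(1-c\kappa^2)^J-J/K.
$$

Let $K\to\infty$, then $J\to\infty$, and finally $\kappa\to0$, using Lemma 2. $\square$

The second lower bound adds up weak evidence from many pairs of colors. The next lemma quantifies the evidence from one pair.

**Lemma 4.** *Consider a two-color RRPP with initial masses $pz$ and $(1-p)z$ and weights $W_k\wedge b$. Let $\xi_k$ indicate that the $k$th draw has the first color. If $r\ge2$, $8r\le z$, $rb^2\le z^2$, and $r^2v(b)\le z^2$, then*

$$
\mathbb E[Y]\ge c\,p(1-p)\,\frac{r^2\operatorname{Var}(W\wedge b)}{z^2},\qquad\mathbb E[Y^2]\le C,
$$

*with absolute constants $c$ and $C$.*

**Proof.** In this proof, $W_k$ denotes the truncated weight and $M_k=z+S_k$. By (5), for $l>k$ the probability $\mathbb P(\xi_k\ne\xi_l)$ does not depend on $l$ and equals

$$
d_k=2p(1-p)\,\mathbb E\Big[(1-\gamma_k)\prod_{i<k}(1-\gamma_i^2)\Big].
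$$

Writing $M=M_{k-1}$, we have

$$
(1-\gamma_k)-(1-\gamma_k^2)(1-\gamma_{k+1})=\frac{M(W_{k+1}-W_k)}{(M+W_k)(M+W_k+W_{k+1})}.
$$

Symmetrizing in $W_k$ and $W_{k+1}$ gives

$$
d_k-d_{k+1}=p(1-p)\,\mathbb E\bigg[\frac{M(W_k-W_{k+1})^2\prod_{i<k}(1-\gamma_i^2)}{(M+W_k)(M+W_{k+1})(M+W_k+W_{k+1})}\bigg].
$$

For $k\le2r$, the event $\{S_{k-1}\le z/2\}$ has probability at least $1/2$ and is independent of $(W_k,W_{k+1})$. On this event, the product is at least $3/4$ and $z\le M\le3z/2$. Since $b\le z$, we obtain

$$
d_k-d_{k+1}\ge c\,p(1-p)\operatorname{Var}(W\wedge b)/z^2. \tag{17}
$$

Next, $\Xi^2=-\sum_{k<l}s_ks_l(\xi_k-\xi_l)^2$ and $L(2r-L)=\sum_{k<l}(\xi_k-\xi_l)^2$. Put $u_k=\ell_k^2-k(2r-k)/(2r-1)$, so that $u_0=u_{2r}=0$. Then

$$
r\,\mathbb E[Y]=\sum_{k=1}^{2r}d_k\Big(s_k\ell_k-\frac{2r-k}{2r-1}\Big)=\frac12\sum_{k=1}^{2r}d_k(u_k-u_{k-1})=\frac12\sum_{k=1}^{2r-1}u_k(d_k-d_{k+1}).
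$$

We have $u_k\ge\ell_k^2-\ell_k\ge0$ and $\sum_ku_k\ge(r^3-r)/3\ge r^3/4$. Together with (17), this proves the first bound.

For the second bound, note that

$$
\sum_k\alpha_k^2\le4r+\frac{2r^2}{z^2}\sum_{k\le2r}W_k^2,\qquad\mathbb E\Big[\Big(\sum_{k\le2r}W_k^2\Big)^2\Big]\le2rb^2v(b)+4r^2v(b)^2.
$$

The hypotheses and (16) now give $\mathbb E[\Xi^4]\le Cr^2$. Finally, $|Y|\le1+\Xi^2/r$. $\square$

**Proposition 3.** *Let $\nu$ be diffuse and let $W$ be non-constant with mean one. If $m=m_n$ satisfies $a(n,m)\to0$ and $I(n,m)\to\infty$, then $\Delta(n,2m)\to1$.*

**Proof.** We have $t\to0$ and, by (8), $m\ge n^{2/3}$ for large $n$. Fix $\epsilon>0$, take $C_0$ and $G_n$ from Lemma 2, and put $\Lambda=4C_0^2$.

*Step 1: The test.* The first half of the block is used to select pairs of colors. Call a pair $\pi$ *admissible* if the smaller of its two counts in the first half, denoted $N_\pi$, is at least $m^{2/3}$, and the larger is at most $\Lambda N_\pi$. Set

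$$
r_\pi=\lfloor N_\pi/4\rfloor,\qquad b_\pi=\sqrt{N_\pi}/t\le B,\qquad a_\pi=t^2v(b_\pi)\le a.
$$

Choose a collection of disjoint admissible pairs that maximizes $V=\sum_\pi a_\pi^2$, breaking ties by order of first appearance.

For each chosen pair, take the first $2r_\pi$ observations of the second half that belong to it. Compute $Y_\pi$ from (14), where $\xi_k$ indicates one of the two colors. Put $Y_\pi=0$ if there are too few such observations. For $K>0$, define

$$
\mathcal R=\Big\{V\ge K,\ \sum_\pi a_\pi Y_\pi\ge V^{3/4}\Big\}.
$$

Consider any exchangeable law. Condition on the first half, on the positions that each pair occupies in the second half, and on the color counts there. The arrangements within the pairs are then independent and uniform. By (15), the $Y_\pi$ are conditionally independent and centered, with bounded variances. Hence, $\mathcal R$ has probability at most $C/\sqrt K$.

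In the remaining steps, we show that $\liminf_n\mathbb P(\mathcal R)\ge1-\epsilon$ under the RRPP.

*Step 2: Counts and masses.* With probability tending to one, the block contains no new color. It also contains no weight above $B$, since $2m\,\mathbb P(W>B)\le2a$. The sum of the $(W_k\wedge B)^2$ over the block has mean $2an^2/m$, so

$$
\Gamma:=\sum_{k=n+1}^{n+2m}\gamma_k^2=o_P(1/m).
$$

Let $x_j$ be the atom of $\mu_n$ with mass $z_j$, and put $q_j=z_j/M_n$. Let $z_j'$ be its mass at time $n+m$, and let $N_j,N_j'$ be its counts in the two halves. By (5), for $n\le k\le n+2m$,

$$
\mathbb E\Big[\sum_j\big(\mu_k'(\{x_j\})-q_j\big)^2\Bigm|\mathcal F_n,\mathbf W\Big]\le\Gamma.
$$

Splitting each count into its martingale part and its compensator gives

$$
\mathbb E\Big[\sum_j(N_j-mq_j)^2\Bigm|\mathcal F_n,\mathbf W\Big]\le2m+2m^2\Gamma,
$$

and the same bound holds for $N_j'$. Thus, $N_j$, $N_j'$, and $mz_j'/M_{n+m}$ differ from $mq_j$ by $O_P(\sqrt m)$, uniformly in $j$. Since $M_n/n$ and $M_{n+m}/n$ tend to one, the following holds with probability tending to one:

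$$
tz_j,\ tz_j',\ N_j'\in[N_j/2,\,2N_j]\qquad\text{for all }j\text{ with }\max(N_j,tz_j)\ge m^{2/3}. \tag{18}
$$

*Step 3: $V$ is large.* Put $i_n=\lfloor\frac14\log_2m\rfloor$ and $a_i=t^2v(2^{-i/2}B)$. Suppose that $G_n$ and (18) hold and that $n$ is large. If $H_{n,i}$ occurs with $i\le i_n$, then its pair is admissible and has $a_\pi\ge a_i/(2C_0)$. Therefore,

$$
V\ge(2C_0)^{-2}\sum_{i=1}^{i_n}a_i^2\,\mathbb 1_{H_{n,i}}. \tag{19}
$$

The sequence $a_i$ is non-increasing, and $a_i\le t^22^{-i}B^2$. As $m\ge n^{2/3}$, we have $13i_n\ge2\log_2B$ for large $n$. Hence,

$$
I\le\sum_{i\ge0}a_i^2\le a^2+13\sum_{i=1}^{i_n}a_i^2+t^4.
$$

It follows that the mean of the sum in (19) tends to infinity. Its terms are independent and at most one, so the sum tends to infinity in probability.

*Step 4: The statistic is large.* Condition on $\mathcal F_{n+m}$. Suppose that the first half contains no new color and that the assertions about $z_j$ and $z_j'$ in (18) hold. Continue the urn indefinitely. By the continuous-time representation, the draws within the chosen pairs form independent two-color RRPPs.

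Couple the process of pair $\pi$ with its version in which the weights are truncated at $b_\pi$. Let $\tilde Y_\pi$ be the statistic (14) for the first $2r_\pi$ draws of that version. The conditional probability that some truncation takes effect is at most $\sum_\pi2r_\pi\,\eta((b_\pi,\infty))$.

If $j$ is the color in $\pi$ with the smaller count, then $2r_\pi\le tz_j$ and $b_\pi\ge b(z_j)$. By (9), the last sum tends to zero in probability. Moreover, (18) gives $N_j'\ge2r_\pi$. Thus, $Y_\pi=\tilde Y_\pi$ for all chosen pairs, with probability tending to one.

The total mass $z$ of pair $\pi$ at time $n+m$ lies in $[N_\pi/t,\,4\Lambda N_\pi/t]$, and each color has a share of at least $1/(8\Lambda)$. For large $n$, the hypotheses of Lemma 4 hold, and $r_\pi^2v(b_\pi)/z^2\ge c\,a_\pi$. Since $\mathbb E[W^2]>1$ and $b_\pi\ge m^{1/3}$, we also have

$$
\operatorname{Var}(W\wedge b_\pi)\ge v(b_\pi)-1\ge c\,v(b_\pi).
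$$

By Lemma 4, $\sum_\pi a_\pi\tilde Y_\pi$ has conditional mean at least $cV$ and conditional variance at most $CV$. Chebyshev's inequality and Step 3 give $\liminf_n\mathbb P(\mathcal R)\ge1-\epsilon$. To conclude, let $K\to\infty$ and then $\epsilon\to0$. $\square$

### 3.4. The Threshold

**Theorem 1.** *Consider the RRPP (1) with $\mathbb E[W]=1$, and let $h_n$ solve (3).*

*(i) For any $\nu$, if $m_n/h_n\to0$, then $\Delta(n,m_n)\to0$.*

*(ii) If $\nu$ is diffuse, $W$ is non-constant, and $m_n/h_n\to\infty$, then $\Delta(n,m_n)\to1$.*

**Proof.** For (i), we may enlarge $m_n$ so that it tends to infinity and is still $o(h_n)$. By (7), $I(n,m_n)\le(m_n/h_n)^2\to0$, and Proposition 1 applies.

For (ii), by (8) we may reduce $m_n$ so that $m_n=o(n)$ and still $m_n/h_n\to\infty$. Then $I=I(n,m_n)\to\infty$. Passing to subsequences, we may assume that $a(n,m_n)$ either tends to infinity or is bounded. Proposition 2 covers the first case.

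In the second case, put $m_n'=\lfloor m_nI^{-1/8}\rfloor$. This tends to infinity because $I\le(m_n/h_n)^4$. By (7), for large $n$,

$$
a(n,m_n')\le I^{-1/8}a(n,m_n)\to0,\qquad I(n,m_n')\ge I^{1/2}/16\to\infty.
$$

Since $2m_n'\le m_n$ eventually, Proposition 3 completes the proof. $\square$

**Corollary 1.** *Let $\nu$ be diffuse and $W$ be non-constant. The threshold in Theorem 1 has the following orders, where the tail conditions refer to $x\to\infty$.*

| Weight distribution | Order of $h_n$ |
|---|---|
| $\mathbb E[W^2]<\infty$ | $n/(\log n)^{1/4}$ |
| $\mathbb P(W>x)\asymp x^{-2}$ | $n/(\log n)^{3/4}$ |
| $\mathbb P(W>x)\asymp x^{-\alpha}$, $1<\alpha<2$ | $n^{2\alpha/(\alpha+2)}$ |
| $\mathbb P(W>x)\asymp x^{-1}(\log x)^{-2}$ | $n^{2/3}(\log n)^{4/3}$ |

**Proof.** As $b\to\infty$, the function $v(b)=2\int_0^bx\,\mathbb P(W>x)\,dx$ has order $1$, $\log b$, $b^{2-\alpha}$, and $b/(\log b)^2$, respectively. Substitute in (3), noting that $\log B\asymp\log n$ for $1\le m\le n$. $\square$

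The logarithm in the first row is due to the unbounded number of colors. Suppose that $\nu$ has finite support, $m\to\infty$, and $a\to0$, and apply the proof of Proposition 1 directly to the finitely many atoms. By Lemma 2, $n/z_j$ and $B/b_j$ are tight. The truncation error is then $O_P(a)$. Since $b_j(w(B)-w(b_j))\le(B/b_j)v(B)$, the bounds (10) sum to $O_P(a^2+t/n)$. Thus, with finitely many colors and finite variance, $\Delta(n,m_n)\to0$ for every $m_n=o(n)$.

## 4. RRPP with Arbitrary Weights

### 4.1. Weights with Infinite Mean

When $\mathbb E[W]=\infty$, a single weight exceeds the sum of all its predecessors infinitely often. This fact goes back to Kesten [18]. We include a short proof of the form that we need.

**Lemma 5.** *If $\mathbb E[W]=\infty$, then $\limsup_k\gamma_k\ge1/2$ a.s.*

**Proof.** Let $A_k=\{W_k>S_{k-1}\}$ and, as before, $w(x)=\mathbb E[W\wedge x]$. Wald's identity for the weights truncated at $x$ gives $\sum_{k\ge0}\mathbb P(S_k<x)\ge x/w(x)$. Thus,

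$$
\sum_k\mathbb P(A_k)\ge\mathbb E[W/w(W);\,W>0].
$$

The right side is infinite. Otherwise, since $(W\wedge x)/w(x)\le W/w(W)$ and $w(x)\to\infty$, dominated convergence would give $1=\mathbb E[(W\wedge x)/w(x)]\to0$.

For $k<l$, dropping the first $k$ weights from $S_{l-1}$ shows that $\mathbb P(A_k\cap A_l)\le\mathbb P(A_k)\mathbb P(A_{l-k})$. Hence, $N=\sum_{k\le n}\mathbb 1_{A_k}$ satisfies $\mathbb E[N^2]\le\mathbb E[N]+2(\mathbb E[N])^2$. By the Paley–Zygmund inequality, $A_k$ occurs infinitely often with positive probability. By the Hewitt–Savage law, it does so a.s. On $A_k$, we have $\gamma_k\ge S_{k-1}/(\theta+2S_{k-1})$, which tends to $1/2$. $\square$

**Proposition 4.** *Let $\mathbb E[W]=\infty$ and let $\nu$ be arbitrary. If $m=m_n=O(n^{2/3})$, then*

$$
d_{TV}\big(\mathcal L(X_{n+1},\dots,X_{n+m}\mid\mathcal F_n),\ (\mu_n')^{\otimes m}\big)\xrightarrow{\ P\ }0.
$$

*In particular, $\Delta(n,m)\to0$.*

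**Proof.** We may assume that $\nu$ is diffuse. Partition $\mathbb X$ into the atoms of $\mu_n$ and one remaining cell, labeled $0$. Let $q_j$ be the $\mu_n'$-probabilities of the cells, so that $q_0=\theta/M_n$. Under both laws in the statement, cell $0$ is visited with probability at most $mq_0$, which tends to zero a.s. It therefore suffices to compare the laws of the cell labels.

Put $\Psi_n=\sum_j\sqrt{q_j(1-q_j)}$. Given $\mathbf W$, a new color appears at step $k$ with probability $\theta/M_{k-1}$, and its initial share is $\gamma_k$. By (5) and Jensen's inequality,

$$
\mathbb E[\Psi_n\mid\mathbf W]\le\sqrt{\frac\theta{M_n}}+\sum_{k=1}^n\frac{\theta\sqrt{\gamma_k}}{M_{k-1}}\prod_{i=k+1}^n(1-\gamma_i^2)^{1/2}.
$$

By symmetry, $\mathbb E[\gamma_k]\le1/k$, so $\sum_k\sqrt{\gamma_k}/k<\infty$ a.s. Moreover, $M_k/k\to\infty$ a.s., and each product tends to zero by Lemma 5. Dominated convergence for series shows that $\mathbb E[\Psi_n\mid\mathbf W]\to0$ a.s. Hence, $\Psi_n\to0$ in probability.

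For a signed measure $f$ on the cells, let $\|f\|^2=\sum_jf_j^2/q_j$. Since $\mu_k'-\mu_n'=M_k^{-1}\sum_{i=n+1}^kW_i(\delta_{X_i}-\mu_n')$, we have

$$
\max_{n\le k\le n+m}\|\mu_k'-\mu_n'\|\le R:=\frac1{M_n}\sum_{i=n+1}^{n+m}W_i\,\|\delta_{X_i}-\mu_n'\|.
$$

Given $\mathcal F_n$ and $\mathbf W$, each $X_i$ with $i>n$ has law $\mu_n'$. Consequently,

$$
\mathbb E[R\mid\mathcal F_n,\mathbf W]=\frac{M_{n+m}-M_n}{M_n}\,\Psi_n.
$$

By symmetry, $(M_{n+m}-M_n)/M_{n+m}$ has mean at most $m/n$, so the fraction above is $O_P(m/n)$. Since $m^{3/2}/n$ is bounded, we obtain

$$
\sqrt m\;\mathbb E[R\mid\mathcal F_n,\mathbf W]\xrightarrow{\ P\ }0. \tag{20}
$$

Fix $\epsilon>0$ and condition on $\mathcal F_n$ and $\mathbf W$. Modify the sampling rule by switching permanently to $\mu_n'$ as soon as $\|\mu_k'-\mu_n'\|>\epsilon/\sqrt m$. By (20), the conditional probability of a switch within the block tends to zero in probability.

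Each step of the modified rule has $\chi^2$ divergence at most $\epsilon^2/m$ from $\mu_n'$ on the cells. By the chain rule, the modified labels have relative entropy at most $\epsilon^2$ from i.i.d. labels, and hence total variation distance at most $\epsilon$. Average over the future weights and let $\epsilon\to0$. $\square$

### 4.2. The Universal Block Length

**Theorem 2.** *Fix $\theta>0$, a probability measure $\nu$, and positive integers $(m_n)_{n\ge1}$.*

*(i) If $m_n=O(n^{2/3})$, then $\Delta(n,m_n)\to0$ for every weight distribution $\eta$ on $[0,\infty)$.*

*(ii) If $\limsup_nm_n/n^{2/3}=\infty$ and $\nu$ is not a point mass, then there is a distribution $\eta$ on $[1/2,\infty)$ with mean one for which $\limsup_n\Delta(n,m_n)=1$.*

**Proof.** For a finite mean, (i) follows after rescaling from Theorem 1(i) and (8). For an infinite mean, it follows from Proposition 4.

For (ii), choose $n_1<n_2<\cdots$ such that

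$$
m_k^*:=\lceil4^kn_k^{2/3}\rceil\le\min(m_{n_k},\,n_k^{3/4}),
$$

and put $B_k=n_k/\sqrt{m_k^*}\ge1$. Let $W^\circ$ have law

$$
\sum_{k\ge1}\frac{2^{-k}}{B_k}\,\delta_{B_k}+\Big(1-\sum_{k\ge1}\frac{2^{-k}}{B_k}\Big)\delta_0,
$$

and let $\eta$ be the law of $W=(1+W^\circ)/2$. Then $\mathbb E[W]=1$ and $v(B_k)\ge2^{-k}B_k/4$. It follows that

$$
a(n_k,m_k^*)\ge\frac{2^{-k}(m_k^*)^{3/2}}{4n_k}\ge4^{k-1}.
$$

As $m_k^*=o(n_k)$, Proposition 2 gives $\Delta(n_k,m_{n_k})\ge\Delta(n_k,m_k^*)\to1$. $\square$

Section 4.1 of [2] considers the generalized RRPP in which the weights in (1) are only exchangeable. The same block length is valid there.

**Corollary 2.** *If the weights in (1) form an infinite exchangeable sequence and $m_n=O(n^{2/3})$, then $\Delta(n,m_n)\to0$.*

**Proof.** Let $P$ be the law of the block, and let $P^{\rm sym}$ be its average over all permutations of the coordinates. Symmetrization fixes exchangeable laws and contracts total variation, so

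$$
\Delta(n,m)\le d_{TV}(P,P^{\rm sym})\le2\Delta(n,m).
$$

The middle term is convex in $P$. Conditionally on the directing measure of the weights, the process is an RRPP with i.i.d. weights. The result follows from Theorem 2(i) and dominated convergence. $\square$

## 5. Discussion

Theorem 4 in [2] makes no assumption on the weight law and yields total variation approximation by exchangeable laws on blocks of fixed length. In the same generality, this conclusion extends to blocks of length $O(n^{2/3})$ and no further. For a diffuse base measure and non-constant integrable weights, Equation (3) gives the exact order of the admissible length. Such processes satisfy the first of the two strengthenings proposed in [10] and fail the second.

The two sides of the threshold hold in a strong form. Below it, the approximating law is a mixture of Dirichlet process models, so it extends to an infinite exchangeable sequence. Above it, a test based on the colors alone separates the block from all permutation-invariant laws, including those that have no infinite extension.

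Our approximating law depends on $n$, and we make no claim about the distance from the exchangeable sequence directed by $\lim_n\mu_n'$. We have also not determined the limit of $\Delta(n,m_n)$ when $m_n/h_n$ converges to a positive constant, or the exact admissible length for a given weight law with infinite mean.
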